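\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\paradot#1{\paragraph{#1.}}
\def\ph{\varphi}
\def\ind#1{[\![#1]\!]}
\def\D{\mathcal{D}}
\def\eoe{\hfill$\diamondsuit$}

\begin{document}

\title{\bf Probabilities on Sentences as Flows on a Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hutter, Lloyd, Ng and Uther characterized the probabilities on sentences of higher-order logic by labelings of a binary tree, and constructed a probability that is both Cournot (non-dogmatic) and Gaifman. We give short proofs of both results directly from the definitions. Choosing one model for each node turns every level of the tree into a probability on all sentences, and on any given sentence these probabilities are eventually constant. The limit inherits the probability axioms, so neither a calculation with the labels nor measure theory is needed. On a countably branching tree the same argument gives a complete characterization of the Gaifman probabilities, which those authors left open. We also determine exactly for which countable alphabets the existence theorem holds.
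\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
probability on sentences; simple type theory; Gaifman; Cournot; mixture; flow; witness.
\end{quote}

\section{Introduction}

\paradot{Motivation}
A reasoner who hopes to learn general laws from their instances needs a prior with two properties. It should not exclude in advance a law that might be true (the Cournot condition). Its belief in a law should also be the limit of its beliefs in finitely many instances (the Gaifman condition \cite{Gai64,GS82}). Hutter, Lloyd, Ng and Uther \cite{HLNU12} studied such priors for higher-order logic. Their Theorem~40 says that one exists. Their main characterization, Theorem~52, describes all probabilities and all Cournot probabilities by numbers attached to a binary tree, and gives a sufficient condition for being Gaifman.

\paradot{Main aim}
Our aim is to prove these two theorems with as little work as possible. Both proofs rest on one observation:
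\begin{quote}
A weighted average of truth values is automatically a probability, and its value on a sentence is unchanged when weight moves between models that agree on that sentence.
\end{quote}

\paradot{Summary of key concepts}
Sections~\ref{sec:logic} and~\ref{sec:prob} contain the definitions and the elementary rules of probability. Section~\ref{sec:exist} proves the existence theorem (Theorem~\ref{thm:exist}) by a tail estimate. That theorem needs a proviso which is left tacit in \cite{HLNU12}, and Proposition~\ref{prop:alphabet} shows that ours cannot be weakened.

Section~\ref{sec:char} shows that every flow on a tree of sentences extends to a probability (Proposition~\ref{prop:flow}), and deduces all five parts of the main characterization (Theorem~\ref{thm:main}). No outside result is used up to this point.

Section~\ref{sec:gaifman} is a by-product. It applies the same proposition to a second tree, whose flows are exactly the Gaifman probabilities (Theorem~\ref{thm:gaifman}). Section~\ref{sec:disc} credits earlier work and compares the proofs.

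\section{Logic}\label{sec:logic}

The logic is that of \cite{HLNU12}: Church's simple theory of types, with equality and without a description operator, under Henkin semantics \cite{Hen50,And02}. The types are $o$ (truth values), $\imath$ (individuals), and $\beta\to\gamma$ for types $\beta$ and $\gamma$. Terms are formed from typed variables and constants by application and $\lambda$-abstraction. The constants include an equality for each type, from which the connectives and quantifiers are defined. A {\em sentence} is a closed term of type $o$. {\em The alphabet is countable throughout}, and hence so is the set of terms.

An {\em interpretation} $I$ provides a non-empty domain $\D_\beta$ for each type and a value for each constant. Here $\D_o=\{\mathsf T,\mathsf F\}$, each $\D_{\beta\to\gamma}$ is a set of functions from $\D_\beta$ to $\D_\gamma$, equality denotes identity, and under each variable assignment every term has a denotation in the domain of its type. The connectives obey their usual truth tables.

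We write $I\models\ph$, and call $I$ a {\em model} of $\ph$, if $\ph$ is true in $I$. The number $\ind{I\models\ph}$ is 1 in this case and 0 otherwise. A sentence is {\em satisfiable} if it has a model, and {\em valid} if every interpretation is a model. We say that $\ph$ {\em implies} $\chi$ if $\ph\to\chi$ is valid, and that they are {\em disjoint} if they have no common model.

\begin{definition}[function equation]
A {\em function equation} $e$ is a sentence $r=s$ in which $r$ and $s$ have a function type $\beta\to\gamma$. For a closed term $t$ of type $\beta$, and a finite set $F$ of such terms, put
\[
  e[t]\;:=\;\big((r\;t)=(s\;t)\big),\qquad
  e[F]\;:=\;\bigwedge_{t\in F}e[t].
\]
\end{definition}

An empty conjunction is $\top$ and an empty disjunction is $\bot$. Note that $e$ implies every $e[F]$.

\begin{definition}[separating interpretation]
A {\em witness} for $e$ in $I$ is a closed term $t$ such that $e[t]$ is false in $I$. An interpretation is {\em separating} if every function equation that is false in it has a witness in it.
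\end{definition}

\section{Probabilities on Sentences}\label{sec:prob}

\begin{definition}[probability]
A {\em probability} is a non-negative real function $\mu$ on the sentences such that
\begin{enumerate}\itemsep0mm
\item[(P1)] $\mu(\ph)=1$ for valid $\ph$, and
\item[(P2)] $\mu(\ph\vee\chi)=\mu(\ph)+\mu(\chi)$ for disjoint $\ph$ and $\chi$.
\end{enumerate}
\end{definition}

\begin{definition}[Gaifman and Cournot]
A probability $\mu$ is {\em Gaifman} if $\mu(e)=\inf_F\mu(e[F])$ for every function equation $e$. It is {\em Cournot} if it is positive on all sentences that have a separating model, and {\em strongly Cournot} if it is positive on all satisfiable sentences.
\end{definition}

\begin{proposition}[elementary rules]\label{prop:rules}
Let $\mu$ be a probability.
\begin{enumerate}\itemsep0mm
\item $\mu(\neg\ph)=1-\mu(\ph)$. Hence $\mu\leq1$, and $\mu$ vanishes on unsatisfiable sentences.
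\item If $\ph$ implies $\chi$, then $\mu(\ph)\leq\mu(\chi)$. Hence equivalent sentences have equal probability.
\item For countably many pairwise disjoint $\psi_i$ we have $\sum_i\mu(\ph\wedge\psi_i)\leq\mu(\ph)$. Equality holds if there are finitely many and their disjunction is valid.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Apply (P1) and (P2) to $\ph\vee\neg\ph$.

2. As $\ph$ and $\neg\chi$ are disjoint, $\mu(\ph)+1-\mu(\chi)=\mu(\ph\vee\neg\chi)\leq1$.

3. By (P2), each finite partial sum equals $\mu(\bigvee_i(\ph\wedge\psi_i))$. Now apply Part~2.
\end{proof}

\begin{example}[mixtures]\label{ex:mix}
Given countably many interpretations $I_i$ and weights $m_i\geq0$ with sum 1, the {\em mixture} $\mu(\ph):=\sum_i m_i\ind{I_i\models\ph}$ is a probability. Indeed, each $\ind{I_i\models\cdot}$ satisfies (P1) and (P2), and averaging preserves both equations.\eoe
\end{example}

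\section{Existence of Probabilities}\label{sec:exist}

We begin with Theorem~40 of \cite{HLNU12}. The prior is the one used there, up to the choice of weights. Only the verification differs.

\begin{theorem}[a Cournot and Gaifman probability exists]\label{thm:exist}
If there is a separating interpretation, then some probability is both Cournot and Gaifman.
\end{theorem}

\begin{proof}
There are countably many sentences, so we can choose separating interpretations $I_1,I_2,\ldots$, with repetitions allowed, such that every sentence with a separating model is true in one of them. The mixture $\mu(\ph):=\sum_{i\geq1}2^{-i}\ind{I_i\models\ph}$ is then Cournot.

Given a function equation $e$ and $n\geq1$, let $F$ contain one witness for $e$ in each of $I_1,\ldots,I_n$ in which $e$ is false. Then $e$ and $e[F]$ have the same truth value in each of $I_1,\ldots,I_n$, so
\[
  \mu(e)\;\leq\;\mu(e[F])\;\leq\;\mu(e)+2^{-n}.
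\]
The first inequality holds for every $F$, so $\mu$ is Gaifman.
\end{proof}

The statement in \cite{HLNU12} omits the hypothesis, although the proof there uses it when it enumerates the sentences with a separating model. The next result shows that Theorem~\ref{thm:exist} covers every countable alphabet for which the conclusion is true.

\begin{proposition}[admissible alphabets]\label{prop:alphabet}
If there is a closed term of type $\imath$, then there is a separating interpretation. If there is no such term, then no probability is Gaifman.
\end{proposition}

\begin{proof}
Let $c$ be such a term. Take a one-element $\D_\imath$, all functions at the function types, and any values for the constants. All domains are finite. Following Henkin \cite{Hen63}, we show by induction on types that each element $f$ is denoted by a closed term $\bar f$. Write the type of $f$ as $\beta_1\to\cdots\to\beta_k\to\tau$, with $k\geq0$ and $\tau\in\{\imath,o\}$. If $\tau=\imath$, take $\lambda x_1\ldots\lambda x_k.c$. If $\tau=o$, take
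\[
  \lambda x_1\ldots\lambda x_k.
  \bigvee_{(d_1,\ldots,d_k):\,f d_1\cdots d_k=\mathsf T}\;\;
  \bigwedge_{j=1}^k\,(x_j=\bar d_j).
\]
Distinct functions differ at some $d$, and then $\bar d$ is a witness. So this interpretation is separating.

Now suppose there is no such term. Let $e$ be $\lambda x.\top=\lambda x.\bot$, with $x$ of type $\imath$. It is unsatisfiable, so $\mu(e)=0$. But the only available $F$ is empty, and $\mu(e[\emptyset])=1$.
\end{proof}

\begin{example}[an alphabet with no Gaifman probability]
Suppose there are no non-logical constants. Read types as propositional formulas, with $o$ true and $\imath$ false. Every equality constant has a true type. By induction on terms, a term whose free variables all have true types has a true type. Hence no closed term has type $\imath$.\eoe
\end{example}

\section{Characterization of Probabilities}\label{sec:char}

The argument does not depend on the shape of the tree, so we record only the properties that it uses. A node and the sentence it carries are denoted by the same letter.

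\begin{definition}[tree of sentences]
A {\em tree of sentences} is a rooted tree with countable levels $\Psi_0=\{\top\},\Psi_1,\Psi_2,\ldots$ such that
\begin{enumerate}\itemsep0mm
\item each child implies its parent, and siblings are disjoint;
\item each sentence $\ph$ is {\em decided} by some level, meaning that every node of that level implies $\ph$ or implies $\neg\ph$.
\end{enumerate}
\end{definition}

By the first condition, the nodes of a level are pairwise disjoint, and a sentence decided by one level is decided by all later ones.

\begin{definition}[flow]
A {\em flow} gives each node $\psi$ a mass $\alpha(\psi)\geq0$ in such a way that the root has mass 1, unsatisfiable nodes have mass 0, and the mass of each node is the total mass of its children.
\end{definition}

In particular, every level has total mass 1. The following proposition is the key step.

\begin{proposition}[flow $\Rightarrow$ probability]\label{prop:flow}
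For every flow $\alpha$ on a tree of sentences there is exactly one probability $\mu$ with $\mu(\psi)=\alpha(\psi)$ at all nodes $\psi$.
\end{proposition}

\begin{proof}
Choose a model $I_\psi$ of each satisfiable node $\psi$. Summing over these nodes, form the mixtures
\[
  \mu_n(\ph)\;:=\;\sum_{\psi\in\Psi_n}\alpha(\psi)\,\ind{I_\psi\models\ph}.
\]
In passing from $\mu_n$ to $\mu_{n+1}$, the weight of each $I_\psi$ is shared among the models chosen for the children of $\psi$, which are again models of $\psi$. If level $n$ decides $\ph$, then all models of $\psi$ agree on $\ph$, so $\mu_{n+1}(\ph)=\mu_n(\ph)$. Thus $\mu_n(\ph)$ is eventually constant. Let $\mu(\ph)$ be its final value.

Non-negativity, (P1) and (P2) hold for every $\mu_n$ by Example~\ref{ex:mix}, and hence for $\mu$. A node $\psi\in\Psi_n$ is disjoint from the other nodes of its level. So that level decides it, and $\mu(\psi)=\mu_n(\psi)=\alpha(\psi)$.

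For uniqueness, let $\nu$ be a probability that agrees with $\alpha$, and let level $n$ decide $\ph$. By Proposition~\ref{prop:rules},
\[
  \nu(\ph)\;\geq\;\sum_{\psi\in\Psi_n}\nu(\ph\wedge\psi)
  \;=\sum_{\psi\in\Psi_n:\ \psi\text{ implies }\ph}\alpha(\psi)
  \;=\;\mu(\ph).
\]
The same holds for $\neg\ph$, so $\nu(\ph)=\mu(\ph)$.
\end{proof}

Now let $\ph_1,\ph_2,\ldots$ list all sentences, and write $\{1{:}n\}$ for $\{1,\ldots,n\}$. The {\em binary tree} of \cite{HLNU12} has root $\psi_{0,\emptyset}:=\top$ and, at level $n\geq1$, the nodes
\[
  \psi_{n,S}\;:=\;\bigwedge_{i\in S}\ph_i\;\wedge\bigwedge_{j\in\{1:n\}\setminus S}\neg\ph_j,
  \qquad S\subseteq\{1{:}n\}.
\]
The children of $\psi_{n,S}$ are $\psi_{n+1,S}$ and $\psi_{n+1,S\cup\{n+1\}}$. This is a tree of sentences, since level $n$ decides $\ph_n$. Every interpretation satisfies exactly one node of each level.

Here is Theorem~52 of \cite{HLNU12}, with its parts in their original order.

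\begin{theorem}[binary tree characterization]\label{thm:main}
Unless stated otherwise, conditions on $n$ and $S$ range over all $n\geq1$ and $S\subseteq\{1{:}n\}$.
\begin{enumerate}
\item Every probability $\mu$ satisfies
\begin{equation}\label{eq:sum}
  \mu(\ph_n)\;=\sum_{S\subseteq\{1:n\}:\,n\in S}\mu(\psi_{n,S}).
\end{equation}
It is Cournot iff it is positive on every $\psi_{n,S}$ with a separating model, and strongly Cournot iff it is positive on every satisfiable $\psi_{n,S}$.

\item Let $\alpha_{n,S}$ be real numbers such that
\begin{enumerate}\itemsep0mm
\item $\alpha_{n,S}\geq0$;
\item $\alpha_{n,S}=0$ for unsatisfiable $\psi_{n,S}$;
\item $\alpha_{n,S}=\alpha_{n+1,S}+\alpha_{n+1,S\cup\{n+1\}}$;
\item $\sum_{S\subseteq\{1:n\}}\alpha_{n,S}=1$.
\end{enumerate}
Then some probability $\mu$ has $\mu(\psi_{n,S})=\alpha_{n,S}$ for all $n$ and $S$.

\item The $\mu$ of Part~2 is Cournot if $\alpha_{n,S}>0$ whenever $\psi_{n,S}$ has a separating model. It is strongly Cournot if $\alpha_{n,S}>0$ whenever $\psi_{n,S}$ is satisfiable.

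\item The $\mu$ of Part~2 is Gaifman under the following two assumptions. First, $\alpha_{n,S}=0$ whenever $\psi_{n,S}$ has no separating model. Second, whenever $n\geq0$ and $\ph_{n+1}$ is a function equation $e$, we have $\alpha_{n+2,S}=\alpha_{n+1,S}$ for all $S\subseteq\{1{:}n\}$, and
\[
  \ph_{n+2}\;=\bigvee_{S\subseteq\{1:n\}}\big(\psi_{n,S}\wedge e[t_S]\big).
\]
Here $t_S$ is a closed term for which $\psi_{n,S}\wedge\neg e[t_S]$ has a separating model. When there is no such term, $t_S$ may be arbitrary or the disjunct may be omitted.

\item For any probability $\mu$, the numbers $\alpha_{n,S}:=\mu(\psi_{n,S})$ have properties (a)--(d).
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf 1.} Proposition~\ref{prop:rules}.3, applied to $\ph_n$ and the nodes of level $n$, gives \eqref{eq:sum}. The positivity conditions are necessary because nodes are sentences. They are sufficient because any model of $\ph_n$ is a model of one of the nodes in \eqref{eq:sum}.

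{\bf 2.} With mass 1 at the root, the $\alpha_{n,S}$ form a flow. Apply Proposition~\ref{prop:flow}.

{\bf 3.} This follows from Part~1.

{\bf 4.} Let $e=\ph_{n+1}$ be a function equation, let $F$ be the set of the terms $t_S$ used in $\ph_{n+2}$, and put $\delta:=e[F]\wedge\neg e$. For each $S\subseteq\{1{:}n\}$, the sentence $\delta\wedge\psi_{n,S}$ implies the node $\psi_{n+1,S}$. If this node has no separating model, its mass is 0. If it has one, then $e$ has a witness in that model, so the disjunct for $S$ is present in $\ph_{n+2}$. In that case $\delta\wedge\psi_{n,S}$ also implies $\ph_{n+2}$, and hence the node $\psi_{n+2,S\cup\{n+2\}}$, whose mass is $\alpha_{n+1,S}-\alpha_{n+2,S}=0$. Either way $\mu(\delta\wedge\psi_{n,S})=0$. Summing over $S$ gives $\mu(\delta)=0$, so $\mu(e[F])=\mu(e)+\mu(\delta)=\mu(e)$. As $e$ implies all its instances, $\mu$ is Gaifman.

{\bf 5.} Property (a) holds by definition, and (b) by Proposition~\ref{prop:rules}.1. For (c) and (d), use Proposition~\ref{prop:rules}.3 to split $\psi_{n,S}$ by $\ph_{n+1}$ and $\neg\ph_{n+1}$, and to split $\top$ by the nodes of level $n$.
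\end{proof}

The original proof also checks that the demands which Part~4 makes on the $\alpha_{n,S}$ can be met. Suppose a separating interpretation exists, and pass mass only to children that have a separating model. Every node with a separating model has such a child. The only forced moves are from $\psi_{n+1,S}$ to $\psi_{n+2,S}$. If the former has a separating model, then so does $\psi_{n,S}\wedge\neg e[t_S]$, and this sentence implies the latter.

\section{Characterization of Gaifman Probabilities}\label{sec:gaifman}

Part~4 is only a sufficient condition. The authors of \cite{HLNU12} observe that it cannot be combined with Part~3, and they pose a complete tree characterization of Gaifman probabilities as an open problem. We obtain one by letting each node ask for the first witness of an equation.

In view of Proposition~\ref{prop:alphabet}, assume in this section that there is a closed term of type $\imath$. Every type then has denumerably many closed terms.

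\begin{definition}[witness tree]
For a function equation $e$, let $t_1,t_2,\ldots$ list the closed terms of its argument type. The {\em answers} to $e$ are
\[
  A_0(e):=e,\qquad A_k(e):=e[\{t_1,\ldots,t_{k-1}\}]\wedge\neg e[t_k]\quad(k\geq1).
\]
Let $e_1,e_2,\ldots$ list all function equations. The {\em witness tree} has root $\top$, and a node $\psi$ of level $n-1$ has the children $\psi\wedge A_k(e_n)$ for $k\geq0$.
\end{definition}

This is a tree of sentences: the answers to an equation are pairwise disjoint, level $n$ decides $e_n$, and each sentence $\ph$ is equivalent to the function equation $\lambda x.\ph=\lambda x.\top$. An interpretation is separating iff it satisfies an answer to every function equation, that is, iff it satisfies a node of every level.

Only Part~3 of the next theorem uses an outside result, the compactness theorem for Henkin semantics: a set of sentences has a model whenever each of its finite subsets does. See \cite[Theorem~5503]{And02}, whose proof also applies without the description operator.

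\begin{theorem}[witness tree characterization]\label{thm:gaifman}\leavevmode
\begin{enumerate}\itemsep0mm
\item Restriction to the nodes is a bijection from the Gaifman probabilities onto the flows on the witness tree.
\item A Gaifman probability is Cournot iff its flow is positive at every node with a separating model.
\item Every flow on the witness tree vanishes at the nodes with no separating model.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf 1.} The sentences $A_1(e),\ldots,A_m(e)$ and $e[\{t_1,\ldots,t_m\}]$ are pairwise disjoint, and their disjunction is valid. Every finite $F$ lies in some $\{t_1,\ldots,t_m\}$. Letting $m\to\infty$ gives $\sum_{k\geq1}\mu(A_k(e))=1-\inf_F\mu(e[F])$ for any probability $\mu$. Hence
\begin{equation}\label{eq:answers}
  \mu\text{ is Gaifman}\quad\Longleftrightarrow\quad
  \sum_{k\geq0}\mu(A_k(e))=1\ \text{ for every }e.
\end{equation}

Let $\mu$ be Gaifman and let $\psi$ be a node of level $n-1$. By Proposition~\ref{prop:rules}.3,
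\[
  \sum_k\mu(\psi\wedge A_k(e_n))\leq\mu(\psi),\qquad
  \sum_k\mu(\neg\psi\wedge A_k(e_n))\leq\mu(\neg\psi).
\]
The left sides add up to 1 by \eqref{eq:answers}, and so do the right sides. Both inequalities are therefore equalities, and $\mu$ restricts to a flow.

Conversely, a flow extends to exactly one probability $\mu$ by Proposition~\ref{prop:flow}. For each $n$,
\begin{align*}
  1\;&=\;\textstyle\sum_k\sum_{\psi\in\Psi_{n-1}}\mu(\psi\wedge A_k(e_n))
     &&\text{[level $n$ has mass 1]}\\
     &\leq\;\textstyle\sum_k\mu(A_k(e_n))\;\leq\;1.
     &&\text{[Proposition~\ref{prop:rules}.3, twice]}
\end{align*}
So $\mu$ is Gaifman by \eqref{eq:answers}.

{\bf 2.} The condition is necessary because nodes are sentences. Conversely, a separating model of $\ph$ satisfies some node $\psi$ of a level that decides $\ph$. Then $\psi$ implies $\ph$, so $\mu(\ph)\geq\mu(\psi)>0$.

{\bf 3.} A node of positive mass has a child of positive mass, so it lies on an infinite branch of satisfiable nodes. Each of these implies the ones before it, so by compactness the whole branch has a model. That model satisfies a node of every level, and is therefore separating.
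\end{proof}

Together, the three parts give the following recipe. It never gets stuck, because a separating model of a node is a model of one of its children.

\begin{corollary}[all Cournot and Gaifman probabilities]
Put mass 1 at the root of the witness tree. Divide the mass of each node that receives any, in arbitrary positive proportions, among those of its children that have a separating model. The probabilities obtained in this way are exactly the ones that are Cournot and Gaifman.
\end{corollary}

\section{Discussion}\label{sec:disc}

The closest earlier work is \cite{HLNU12}, from which we take the framework, the statements of Theorems~\ref{thm:exist} and~\ref{thm:main}, and the prior in Theorem~\ref{thm:exist}. It builds on the first-order theory of Gaifman \cite{Gai64} and of Gaifman and Snir \cite{GS82}. We know of no other published proof of Theorem~\ref{thm:main}, and of no earlier statement of Theorem~\ref{thm:gaifman}.

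\paradot{Earlier ideas}
The ingredients are familiar. Representing the probabilities of finitely many sentences by weights on possible worlds is standard \cite{Nil86,Par94}. Specifying a probability by compatible weights on finer and finer descriptions is standard in inductive logic \cite[Chapter~7]{PV15}. Huang \cite{Hua19}, following Hintikka, does this on a tree of first-order constituents. The first-order form of \eqref{eq:answers} is a known restatement of the Gaifman condition \cite[Chapter~3]{PV15}. The passage from the binary tree to the witness tree parallels the representation of a $G_\delta$ subset of Cantor space as a closed subset of Baire space \cite[Section~7]{Kec95}. The naming argument in Proposition~\ref{prop:alphabet} adapts Henkin's for propositional types \cite{Hen63}.

\paradot{Comparison of proofs}
The bulk of the original proof of Theorem~\ref{thm:main} is Part~2. It defines $\mu$ by sums of labels, and then needs two inductions to change levels, a comparison of index sets to recover the labels, and a three-case analysis for additivity. The usual alternative is to build a measure on the branches with an extension theorem from measure theory. In Proposition~\ref{prop:flow} each $\mu_n$ is a probability on all sentences from the start, and the only thing to check is that $\mu_n(\ph)$ stops changing. Our Part~4 uses the same witnesses as the original, without conditioning. Parts~1, 3 and~5 were already short and are essentially unchanged.

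The original proof of Theorem~\ref{thm:exist} uses Borel $\sigma$-algebras on two spaces of interpretations, the measurability of the set of separating ones, and three transfer results (Propositions~29, 32 and~38 there). The bound $2^{-n}$ replaces all of this.

\paradot{Conclusion}
One extension argument describes general probabilities on the binary tree and Gaifman probabilities on the witness tree. The second description comes at the price of infinite branching. Neither is an algorithm, since satisfiability is undecidable. Indeed, in the first-order setting, Gaifman probabilities that are certain of Peano arithmetic are not even arithmetically definable \cite{MLS26}.

\appendix
\section{List of Notation}

\begin{tabbing}
\hspace{3cm}\=\kill
$o,\ \imath,\ \beta\to\gamma$ \> types of truth values, individuals, functions\\
$\ph,\chi,\psi$ \> sentences\\
$\ind{I\models\ph}$ \> truth value, 0 or 1, of $\ph$ in the interpretation $I$\\
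$e$ \> function equation\\
$e[t],\ e[F]$ \> one instance of $e$, finite conjunction of instances\\
$A_k(e)$ \> $k$th answer to $e$\\
$\mu,\nu$ \> probabilities on sentences\\
$\Psi_n$ \> level $n$ of a tree of sentences\\
$\alpha$ \> flow\\
$\psi_{n,S},\ \alpha_{n,S}$ \> node of the binary tree and its mass
\end{tabbing}

\end{document}
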